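# Learning Noisy Decision Rules in Context: Limits of Pooled Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clean labels, one softmax head that pools $N$ examples into a single number can locate a decision threshold at rate $N^{-1}$. We determine what networks of such heads can learn when labels are noisy. The model covers Deep Sets, non-causal linear attention and inducing-point attention, at any depth and with arbitrary tokenwise computation. For every finite or VC class, learnability is governed by the leading eigenvalues of the covariance matrix that a least favorable prior induces on the context. Up to logarithmic factors, this criterion determines the required context size, and it determines the network size to within a square. Decision stumps keep the rate $N^{-1}$. For trees with two or more splits, the optimal error with $S$ heads is $\widetilde\Theta(N^{-1}+(NS)^{-1/2})$, so the fast rate requires essentially quadratic work. Over classes of VC dimension $d$, the worst-case rate at polylogarithmic size is $\widetilde\Theta(N^{-1/(d+1)})$. The main tool is a dimension-free inequality for adaptive computations that repeatedly pool the same noisy sample.

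## 1 Introduction

An in-context learner reads a labeled dataset and returns a prediction rule or a parameter estimate in one forward pass. Many such models access the dataset only through averages. This holds for the Deep Sets used in amortized estimation (Zaheer et al., 2017; Sainsbury-Dale et al., 2024), for non-causal linear attention (Katharopoulos et al., 2020), and for attention through a few latent tokens (Lee et al., 2019; Jaegle et al., 2021). Their cost is linear in the context size.

Le et al. (2026) showed that averaging can achieve a nonregular rate. For labels $Y_i=\mathbf 1\{X_i\le\alpha\}$, they proved that gradient descent, given enough pretraining data, trains the head

$$
\frac{\sum_i X_i e^{\lambda Y_i+\mu X_i}}{\sum_i e^{\lambda Y_i+\mu X_i}} \tag{1}
$$

to estimate $\alpha$ with error $\widetilde O(N^{-1})$. Their motivation was the decision trees in the priors of tabular foundation models. In their experiments, however, flipping one percent of the labels caused an error of order one, and they left the noisy setting open.

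Additional heads and layers might repair this failure, since each layer can use earlier averages to decide what to average next. *Which statistical rates survive label noise when the context can be read only by pooling?* There are two parts to the question: (1) Can depth extract information that is invisible to a few linear statistics of the labels? (2) Which property of a task class determines the best attainable error?

We answer both.

- **A characterization of learnability.** A small pooled network can learn a class exactly when every sufficiently spread prior has constant variance in a few principal directions of the context (Theorem 3.1). The necessary and sufficient conditions differ by logarithmic factors and by a square in the network size.

- **Sharp rates.** Stumps are learnable at rate $N^{-1}$, but a second split changes the rate to $N^{-1}+(NS)^{-1/2}$ at every depth. For VC dimension $d$, the worst-case exponent is $1/(d+1)$, whereas unrestricted learners attain exponent one (Theorem 3.2).

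- **A pooling inequality.** Adaptive pooling of total capacity $B$ reveals almost nothing about the task if the top $B^2$ eigenvalues of the prior covariance have a small sum (Theorem 4.2). No smoothness, Gaussian approximation or sample splitting is assumed.

Section 2 defines the model and Section 3 states the statistical results. Sections 4 and 5 explain the lower and upper bounds. Section 6 reviews related work, and Section 7 compares with clean labels and full attention. The appendices contain the proofs.

## 2 Problem and pooled networks

**Tasks and contexts.** Fix a noise level $\eta\in(0,1/2)$ and put $\beta=1-2\eta$. A task is a function $f:\mathcal X\to[-1,1]$. Its context consists of $N\ge2$ independent examples with

$$
X_i\sim P,\qquad Y_i\in\{\pm1\},\qquad \mathbb E[Y_i\mid X_i]=\beta f(X_i).
$$

If $f$ is a classifier, with values $\pm1$, each label is thus flipped with probability $\eta$. Constants $c,C>0$ may change between occurrences and depend only on $\eta$ unless stated otherwise.

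**Pooled architecture.** A *pooled network* of size $S$ and integer precision $p\ge\log_2N$ computes, for $j=1,\dots,S$,

$$
z_j=\frac{\sum_{i=1}^N e^{s_{ij}}v_{ij}}{\sum_{i=1}^N e^{s_{ij}}}+e_j,\qquad |e_j|\le2^{-p}. \tag{2}
$$

The scores $s_{ij}$ and values $v_{ij}$ lie in $[-2^p,2^p]$. They are arbitrary measurable functions of $(i,X_i,Y_i)$, the earlier outputs $z_1,\dots,z_{j-1}$, and an independent random seed. The estimate $\widehat f$ is any measurable function of $z_1,\dots,z_S$ and the seed.

The head (1) has size one. Zero scores give ordinary means, and hence Deep Sets and non-causal linear attention. Scores computed from latent queries give inducing-point attention. A network with $L$ layers, each pooling $W$ scalars, has size $LW$.

The terms $e_j$ are numerical errors, and guarantees must hold however they are chosen. Some such convention is needed because one exact real number can encode the whole context. An exactly evaluated network with $L$ layers, each $N^{O(1)}$-Lipschitz, tolerates these errors for $p=O(L\log N)$.

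**Objective.** Let $\operatorname{dist}$ be any pseudometric on functions. It may measure prediction error or the error in a parameter. A network *$\varepsilon$-learns* a class $\mathcal F$ if

$$
\mathbb P\{\operatorname{dist}(\widehat f,f)\le\varepsilon\}\ge0.9\qquad\text{for every }f\in\mathcal F.
$$

As in amortized estimation, the network may depend on $\mathcal F$, $P$, $\eta$ and $N$.

**Spectral signal.** For a positive semidefinite $K$, let $\|K\|_{(k)}$ be the sum of its $k$ largest eigenvalues, padded with zeros if necessary. For a finitely supported prior $\pi$ on $\mathcal F$, define

$$
K_\pi=\big[\operatorname{Cov}_{f\sim\pi}(f(X_i),f(X_j))\big]_{i,j\le N},\qquad
\sigma_{N,k}(\pi)=\mathbb E\|K_\pi\|_{(k)}.
$$

Call $\pi$ *$\varepsilon$-spread* if every closed ball of radius $\varepsilon$ has mass at most $3/4$. Let $\sigma_{N,k}(\mathcal F,\varepsilon)$ be the infimum of $\sigma_{N,k}(\pi)$ over these priors.

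## 3 Learnability and rates

**Theorem 3.1 (Characterization).** *There are constants $c_0\in(0,1]$ and $C$, depending only on $\eta$, with the following properties.*

*(a) If a network of size $S$ and precision $p$ $\varepsilon$-learns $\mathcal F$ from $N$ examples, then*

$$
\sigma_{N,k}(\mathcal F,\varepsilon)\ge c_0\qquad\text{for }k=(Sp)^2 .
$$

*(b) Let $\mathcal F$ and $\mathcal X$ be finite, and put $\ell=\log(e|\mathcal F|)$. If $\sigma_{N,k}(\mathcal F,\varepsilon)\ge c_0$, then a network of size $Ck\ell^2$ and precision $C\log(2N\ell|\mathcal X|)$ $3\varepsilon$-learns $\mathcal F$ from $CN\ell$ examples. Its success probability is at least $0.95$.*

Part (a) applies to every choice of weights, so no training algorithm or pretraining corpus can evade it. Part (b) extends to VC classes on arbitrary domains, with $\ell=O(\log N)$; see Appendix D.1.

We now specialize to classifiers and take $\operatorname{dist}(f,g)=\frac12\|f-g\|_{L^1(P)}$, the probability of disagreement. Let $\mathcal E_{N,S}(\mathcal F,P)$ be the infimum of the errors attainable with size $S$ and precision $p$.

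The *star number* of $\mathcal F$ (Hanneke and Yang, 2015) is the supremum of the integers $m$ with the following property. There are points $x_1,\dots,x_m$ and classifiers $f_0,\dots,f_m\in\mathcal F$ such that, among these points, each $f_b$ with $b\ge1$ differs from $f_0$ exactly at $x_b$.

**Theorem 3.2 (Rates).** *Let $S\ge C\log^2N$ and $C\log N\le p\le(\log N)^{O(1)}$. Here constants and hidden logarithmic factors may also depend on the fixed quantities $D,r,d$ below and on the star number.*

*(i) If $\mathcal F$ has finite star number, then $\mathcal E_{N,S}(\mathcal F,P)=\widetilde O(N^{-1})$ uniformly in $P$. This includes stumps on $\mathbb R^D$ with unknown feature, direction and threshold. If the star number is infinite, then*

$$
\sup_P\mathcal E_{N,S}(\mathcal F,P)=\widetilde\Omega\big(N^{-1}+(NS)^{-1/2}\big).
$$

*(ii) For axis-aligned decision trees with at most $r\ge2$ splits and the uniform design on $[0,1]^D$,*

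$$
\mathcal E_{N,S}(\mathcal F,P)=\widetilde\Theta\Big(\frac1N+\frac1{\sqrt{NS}}\Big).
$$

*(iii) If $S\le(\log N)^{O(1)}$, then for every $d\ge1$,*

$$
\sup_{P,\ \operatorname{VC}(\mathcal F)\le d}\mathcal E_{N,S}(\mathcal F,P)=\widetilde\Theta\big(N^{-1/(d+1)}\big).
$$

Empirical risk minimization attains $\widetilde O(N^{-1})$ in every one of these problems (Massart and Nédélec, 2006). By part (ii), matching it on trees takes $S=\widetilde\Omega(N)$ heads, and therefore $\widetilde\Omega(N^2)$ token evaluations. This is so even though an accurate answer can be written in $O(\log N)$ bits. Part (iii) shows that pooling can create a curse of dimensionality in a parametric problem.

## 4 From pooling to a spectral obstruction

Fix the features and the seed, so that the input is the label vector $y\in\{\pm1\}^N$. Write $Q_\theta$ for the product law with mean $\theta$, and put $\Theta=[-\beta,\beta]^N$.

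**Mergeable summaries.** A *summary of capacity $B$* is a family of maps $\Phi_U(y_U)$, indexed by $U\subseteq[N]$, each taking at most $e^B$ values. We require that, for disjoint $U$ and $U'$, the pair $(\Phi_U,\Phi_{U'})$ determines $\Phi_{U\cup U'}$.

A statistic $T(y)$ is *pooled with capacity $B$* if it takes at most $e^B$ values and each level set $\{T=t\}$ is a level set of $\Phi^t_{[N]}$, for some summary $\Phi^t$ of capacity $B$. The dependence of the summary on $t$ represents depth.

**Lemma 4.1 (Reduction).** *For an admissible choice of the errors in (2), the vector $(z_1,\dots,z_S)$ is a function of a pooled statistic of capacity $CSp$.*

**Theorem 4.2 (Pooling inequality).** *Let $T$ be pooled with integer capacity $B\ge4$, and let $Q_\theta^T$ be its law under $Q_\theta$. For every random $\theta\in\Theta$ with mean $\bar\theta$ and covariance $K$,*

$$
\mathbb E_\theta\operatorname{TV}\big(Q_\theta^T,Q_{\bar\theta}^T\big)\le C\,\|K\|_{(B^2)}^{1/2}.
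$$

A bound on the number of values of $T$ would not suffice. Take $m$ groups of $C\log m$ labels, and raise the mean of one random group by a constant. Then $\|K\|=O(m^{-1}\log m)$, yet a statistic with $m$ values identifies the group.

**Noise controls curvature.** The noise lets us regard two random subsets of the labels as fair coins. A second derivative in $\theta$ can be taken by perturbing each subset once. Since their summaries merge, this derivative is bounded by a product of two first derivatives at the fair-coin law. For a fixed summary, we obtain one quadratic form of trace $O(B)$ that bounds the curvature throughout $\Theta$.

**Why depth does not evade the bound.** The curvature estimate is an average over summary values, and an adaptive network can select an exceptional value. We therefore split the context into $O(B)$ random blocks, reveal their summaries, and keep splitting any block whose value is exceptional. Hypercontractivity shows that only $O(B)$ blocks are produced on average. The likelihood factors over these blocks, and each contributes $O(B)$ directions. Appendix B gives the proof.

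For disjoint alternatives, a fixed partition suffices and the square disappears.

**Proposition 4.3 (Disjoint alternatives).** *Let $f_0,\dots,f_m$ be classifiers such that the sets $\{f_b\ne f_0\}$, $b\ge1$, are disjoint and each has probability $1/m$. If $m\ge C\min\{N,\sqrt{NSp}\}$, then no network of size $S$ and precision $p$ $\varepsilon$-learns $\{f_1,\dots,f_m\}$ with $\varepsilon<1/m$.*

## 5 From the spectrum to a network

Let $V_\pi(x)=\operatorname{Var}_{f\sim\pi}f(x)$, and let $\Sigma_\pi$ be the covariance operator of $f\sim\pi$ on $L^2(P)$.

**Proposition 5.1 (Two sources of signal).** *For finite $\mathcal F$, $\ell=\log(e|\mathcal F|)$ and every $\tau>0$,*

$$
N\|\Sigma_\pi\|_{(k)}\le\sigma_{N,k}(\pi)\le 6N\|\Sigma_\pi\|_{(k)}+2k\tau\ell+N\,\mathbb E\big[V_\pi(X)\mathbf 1\{V_\pi(X)>\tau\}\big].
$$

The first and last terms on the right correspond to two uses of attention. Uniform attention measures the task along leading directions of $\Sigma_\pi$. Sharp attention, as in (1), retrieves an example on which plausible tasks disagree.

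Our network maintains a posterior and uses whichever operation is informative. While the posterior remains spread, it gains one unit of information per $O(k\ell)$ heads and $O(N)$ examples. Only $\ell$ units are available, which gives Theorem 3.1(b). Part (a) then says that these two operations account for everything pooled networks can learn, up to the stated losses.

## 6 Related Work

**Amortized estimation.** The starting point is Le et al. (2026), who analyze the training of (1) on clean thresholds. Rödder et al. (2025) decompose the risk of neural estimators. Wehenkel et al. (2026) study mean pooling when a pooled sufficient statistic exists. Jiang et al. (2026) relate Deep Sets to the generalized method of moments and prove efficiency under regularity conditions. Our results allow nonregular models and any number of pooling stages.

**Limits of set architectures.** Lower bounds are known for universal representation by Deep Sets (Wagstaff et al., 2019; Syed et al., 2026) and for combinatorial tasks under restricted attention (Sanford et al., 2024). Raj and Reddy (2026) study how depth supports adaptive inference through pooled statistics. We know of no earlier characterization of the statistical rates of these architectures for general classes.

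**Statistical queries and active learning.** Dimension parameters characterize statistical-query learning (Kearns, 1998; Feldman, 2017). Those lower bounds do not apply here, because precise averages can reveal individual examples (Abbe et al., 2021). Our retrieval step follows the information-gain idea of query by committee (Freund et al., 1997). Theorem 3.2(i) parallels the active-learning dichotomy of Hanneke and Yang (2015) and uses their link between stars and specifying sets. Lemma C.1 adapts a minimax idea from robust estimation (Steinhardt et al., 2018).

**Sketching and communication.** Mergeable summaries were studied by Agarwal et al. (2013). For adaptive linear measurements with Gaussian noise, bounds resembling Theorem 4.2 follow from the chain rule (see Arias-Castro et al., 2013). Gribelyuk et al. (2025) lift real sketching lower bounds to integer sketches using discrete Gaussian inputs. Our inputs are single noisy bits, reused in every round. Lemma A.1 is a standard information bound (see Barnes et al., 2020). The curvature argument is related to the use of noise against product tests (Haramaty et al., 2018) and to Fourier bounds for protocols (Girish et al., 2021). Proposition 4.3 adapts the multiparty disjointness method (Bar-Yossef et al., 2004; Jayram, 2009; Braverman et al., 2016).

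## 7 Discussion

The slow rates require both label noise and pooling.

### 7.1 Clean labels

Suppose that $\eta=0$, that $\mathcal F$ is a finite class of classifiers, and that $\mathcal X$ is finite. Let each head retrieve an example misclassified by the majority vote of the functions consistent with earlier retrievals. Each retrieval halves this set, so after at most $\log_2|\mathcal F|$ retrievals the vote fits the whole context. Sample compression (Littlestone and Warmuth, 1986) gives error $O(\ell\log N/N)$. All hard instances used for Theorem 3.2 therefore have rate $\widetilde O(N^{-1})$ without noise.

### 7.2 Attention from each test point

Consider noisy trees on $[0,1]$ with the uniform design. Let a test point $x$ attend to the context with scores $-(X_i-x)^2/h^2$ and values $Y_i$, and predict the sign of the output. If $x$ is at distance at least $Ch$ from every split, the variables $f(x)Y_ie^{-(X_i-x)^2/h^2}$ have mean at least $ch$ and variance at most $Ch$. Bernstein's inequality bounds the probability of a wrong sign by $e^{-cNh}$. Taking $h=C\log N/N$ gives error $O(r\log N/N)$. Thus one head of ordinary attention attains a rate for which pooled networks need size $\widetilde\Omega(N)$.

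**Scope and further questions.** Our upper bounds are constructions with unrestricted tokenwise computation. We do not show that gradient descent finds them. The rates are worst-case over tasks, and particular priors can be easier. The model excludes causal recurrences, sorting and token-to-token softmax attention. We do not know whether $B^2$ can be replaced by $B$ in Theorem 4.2, which would remove the remaining polynomial gap in Theorem 3.1.

# Supplementary Material

**Roadmap.** Appendix A proves Lemma 4.1 and three basic inequalities. Appendix B proves the pooling inequality and the lower bounds. Appendix C constructs the network of Theorem 3.1(b). Appendix D derives the rates.

## A Structural Reduction and Basic Inequalities

Write $\mathcal A_k=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le k\}$. We repeatedly use Ky Fan's formula: for $K\succeq0$,

$$
\|K\|_{(k)}=\max_{A\in\mathcal A_k}\operatorname{tr}(AK). \tag{3}
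$$

In particular, $0\preceq A\preceq CI$ and $\operatorname{tr}A\le Ck$ imply $\operatorname{tr}(AK)\le C\|K\|_{(k)}$.

### A.1 Proof of Lemma 4.1

We use binned summation, as in Demmel and Nguyen (2015). Consider one head with the earlier outputs fixed. Put $G=4p$ and $R=\lceil e^G\rceil$. Assign token $i$ a level and two integers:

$$
b_i=\lfloor s_i/G\rfloor,\qquad w_i=\lceil Re^{s_i-Gb_i}\rceil,\qquad u_i=\lfloor Rv_i\rfloor.
$$

The record of a nonempty set $U$ consists of its highest level $b$, together with the sums of $w_i$ and of $w_iu_i$ at each of the levels $b$ and $b-1$. The empty set has a special record. Records of disjoint sets determine the record of their union. Since $N\le2^p$, there are $e^{O(p)}$ possible records.

The record of $[N]$ determines the average of $u_i/R$ over the top two levels, with weights $w_ie^{Gb_i}$. The omitted tokens have total softmax mass at most $Ne^{-G}$. Rounding changes each weight by a factor in $[1,1+1/R]$ and each value by at most $1/R$. This average therefore differs from the exact one by at most

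$$
2^{p+1}Ne^{-G}+2^{p+1}/R+1/R\le2^{-p}.
$$

Use it as $z_j$.

Let $T=(T_1,\dots,T_S)$ list the records of $[N]$. Given a value $t$ of $T$, let $\Phi_U^t$ list the records of $U$, with head $j$ using the outputs decoded from $t_1,\dots,t_{j-1}$. This is a summary of capacity $CSp$. Induction on $j$ shows that $T(y)=t$ if and only if $\Phi^t_{[N]}(y)=t$. ∎

### A.2 Three inequalities

**Lemma A.1 (Fisher information).** *Let $Z$ be a function of $Y_U$, where $Y\sim Q_\vartheta$ and $\vartheta\in\Theta$. Put $\xi(z)=\nabla_\vartheta\log Q_\vartheta(Z=z)$ and $J=\mathbb E\,\xi\xi^\top$. Then $J$ is supported on $U\times U$, $J\preceq CI$, and $\operatorname{tr}J\le CH(Z)$, where $H$ is entropy.*

*Proof.* Differentiation gives $\xi_i=\mathbb E[Y_i-\vartheta_i\mid Z]/(1-\vartheta_i^2)$, which vanishes for $i\notin U$. Jensen's inequality gives $v^\top Jv\le\sum_iv_i^2/(1-\vartheta_i^2)$. Pinsker's inequality gives $\mathbb E(\mathbb E[Y_i\mid Z]-\vartheta_i)^2\le2I(Y_i;Z)$. Finally, independence gives $\sum_iI(Y_i;Z)\le H(Z)$. ∎

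**Lemma A.2 (Products).** *If $1+x_j+\rho_j\ge0$ for every $j$, then*

$$
\Big(1-\prod_j(1+x_j+\rho_j)\Big)_+\le\Big|\sum_jx_j\Big|+16\sum_j(x_j^2+|\rho_j|).
$$

*Proof.* The left side is at most one, so assume the last sum is at most $1/16$. Then $w_j=x_j+\rho_j$ satisfies $|w_j|\le1/2$ and $w_j^2\le2x_j^2+|\rho_j|$. Apply $1-u\le-\log u$ to the product, followed by $\log(1+w_j)\ge w_j-w_j^2$. ∎

**Lemma A.3 (Averaging over random blocks).** *Let $q>2$ and $j\ge q/\eta$. Let $U'$ contain each element of $U$ independently with probability $1/j$, and let $g_{U'}$ depend only on $y_{U'}$. With norms taken under $Q_\vartheta$, $\vartheta\in\Theta$,*

$$
\|\mathbb E_{U'}g_{U'}\|_q\le\max_{U'}\|g_{U'}\|_2 .
$$

*Proof.* Expand $g=\mathbb E_{U'}g_{U'}$ in the orthonormal basis $\prod_{i\in W}(y_i-\vartheta_i)/\sqrt{1-\vartheta_i^2}$. The coefficient $\widehat g_{U'}(W)$ vanishes unless $W\subseteq U'$. By Cauchy–Schwarz,

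$$
\widehat g(W)^2\le j^{-|W|}\,\mathbb E_{U'}\widehat g_{U'}(W)^2.
$$

The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) applies when each value of each coordinate has probability at least $\eta$. It states that

$$
\|g\|_q^2\le\sum_W\rho^{-2|W|}\widehat g(W)^2\qquad\text{for }0<\rho\le(q-1)^{-1/2}\eta^{1/2-1/q}.
$$

Take $\rho=j^{-1/2}$ and use Parseval's identity. ∎

## B Proof of the Pooling Inequality

### B.1 Curvature of a fixed summary

**Lemma B.1.** *Let $\Phi$ be a summary of capacity $B$, and let $q^U_\vartheta$ be the law of $\Phi_U$ under $Q_\vartheta$. There is a matrix $A\in\mathcal A_B$, supported on $U\times U$, such that*

$$
\|\partial_v^2q_\vartheta^U\|_1\le C\,v^\top Av\qquad\text{for all }\vartheta\in\Theta,\ v\in\mathbb R^N.
$$

*Proof.* Assign each $i\in U$ independently to $R_0,R_1,R_2$ with probabilities $\beta,\eta,\eta$. Given this partition, draw independent labels with means

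$$
\vartheta_i/\beta\ \text{ on }R_0,\qquad t_1v_i/\eta\ \text{ on }R_1,\qquad t_2v_i/\eta\ \text{ on }R_2 .
$$

For small $t_1,t_2$ these are valid means. Averaged over the partition, the labels are independent with means $\vartheta+(t_1+t_2)v$. Hence $\partial_v^2q_\vartheta^U$ is the mixed derivative in $(t_1,t_2)$ at zero.

Given the partition, $\Phi_U$ is a function of the independent variables $\Phi_{R_0},\Phi_{R_1},\Phi_{R_2}$. The mixed derivative of its conditional law is therefore a pushforward of the signed measure

$$
\eta^{-2}\,q^{R_0}_{\vartheta/\beta}\otimes\partial_vq_0^{R_1}\otimes\partial_vq_0^{R_2}.
$$

Pushforwards do not increase the $\ell^1$ norm. By Cauchy–Schwarz, $\|\partial_vq_0^R\|_1^2\le v^\top J_Rv$, where $J_R$ is the Fisher matrix of $\Phi_R$ at zero. Since $R_1$ and $R_2$ have the same law, the inequality $ab\le(a^2+b^2)/2$ gives

$$
\|\partial_v^2q_\vartheta^U\|_1\le\eta^{-2}\,v^\top\mathbb E[J_{R_1}]\,v .
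$$

This matrix does not depend on $\vartheta$. Lemma A.1 gives the required support, norm and trace bounds. ∎

Now let $\theta$ be as in Theorem 4.2, and put $v=\theta-\bar\theta$. For each value $a$ of $\Phi_U$, write

$$
\frac{q^U_\theta(a)}{q^U_{\bar\theta}(a)}=1+x_U(a,\theta)+\rho_U(a,\theta),\qquad x_U(a,\theta)=\partial_v\log q^U_{\bar\theta}(a). \tag{4}
$$

Define the cost $c_U(a)=\mathbb E_\theta[x_U^2+|\rho_U|]$, and let $\bar c_U$ be its mean under $a\sim q^U_{\bar\theta}$.

Lemma A.1 controls $\mathbb E_ax_U^2$. The quantity $\mathbb E_a|\rho_U|$ is the $\ell^1$ norm of a first-order Taylor remainder along the segment from $\bar\theta$ to $\theta$. This segment lies in $\Theta$, so Lemma B.1 controls the remainder. Averaging over $\theta$ gives

$$
\bar c_U\le C\operatorname{tr}(A_UK)\quad\text{for some }A_U\in\mathcal A_B\text{ supported on }U\times U. \tag{5}
$$

### B.2 Splitting exceptional blocks

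In this subsection $Y\sim Q_{\bar\theta}$, and a superscript $t$ refers to the summary $\Phi^t$. Set

$$
j_0=\lceil B/\eta\rceil,\qquad j_1=\lceil4/\eta\rceil,\qquad M=(2j_1)^4 .
$$

Call a block $U$ *$t$-exceptional* if $c_U^t(\Phi_U^t(Y_U))>M\bar c_U^t$. This event depends only on $Y_U$ and has probability at most $1/M<\eta$. Blocks with at most one element are therefore never exceptional.

Generate an infinite tree $\omega$ of blocks, independently of everything else. The root $[N]$ has $j_0$ children, and every other node has $j_1$ children. Each element of a node moves to an independent uniformly chosen child. Empty blocks are allowed.

Given $t$ and $Y$, split the root and continue splitting every $t$-exceptional block that is reached. The terminal blocks form a partition $\mathcal P^t$ of $[N]$. Its expected size is finite, because any two indices separate after a geometric number of steps.

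**Lemma B.2.** $\mathbb E_{Y,\omega}|\mathcal P^{T(Y)}|\le CB$.

*Proof.* Fix $t$. Let $n_U(y)$ be the expected number of terminal blocks produced from a non-root block $U$, where the expectation is over $\omega$. It depends only on $y_U$, and

$$
n_U\le1+\mathbf 1\{U\text{ is }t\text{-exceptional}\}\,j_1\,\mathbb E_{U'}n_{U'},
$$

where $U'$ retains each element of $U$ with probability $1/j_1$. Put $n_*=\max_U\|n_U\|_2<\infty$. Hölder's inequality and Lemma A.3 with $q=4$ give

$$
n_*\le1+M^{-1/4}j_1n_*=1+n_*/2 .
$$

Thus $n_*\le2$.

Let $g^t(y)=\mathbb E_\omega|\mathcal P^t|$. Applying Lemma A.3 at the root with $q=B$ gives $\|g^t\|_B\le2j_0$. Since $T$ has at most $e^B$ values,

$$
\mathbb E\,g^{T(Y)}(Y)\le\Big(\sum_t\|g^t\|_B^B\Big)^{1/B}\le2ej_0 .\qquad∎
$$

### B.3 Completion of the proof

*Proof of Theorem 4.2.* For fixed $\omega$, let the statistic $Z$ record $t=T(Y)$, the terminal nodes $\mathcal P^t$, and the values $a_U=\Phi_U^t(Y_U)$ for $U\in\mathcal P^t$.

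By mergeability, the terminal values determine the values at all their ancestors. They therefore determine which of the visited blocks are exceptional, and the value at the root forces $T=t$. It follows that the corresponding level set of $Z$ is exactly the product set

$$
\{y:\Phi_U^t(y_U)=a_U\text{ for every }U\in\mathcal P^t\}.
$$

Its likelihood ratio is thus the product of the factors (4). Since $Z$ determines $T$, Lemma A.2 gives

$$
\mathbb E_\theta\operatorname{TV}(Q_\theta^T,Q^T_{\bar\theta})\le
\mathbb E\Big|\sum_{U\in\mathcal P^T}x_U^T\Big|+16\,\mathbb E\sum_{U\in\mathcal P^T}c_U^T(a_U). \tag{6}
$$

On the right, $\theta$, $\omega$ and $Y\sim Q_{\bar\theta}$ are independent. We have used that the partition does not depend on the realized $\theta$.

*The second term.* Terminal blocks are not exceptional. By (5), this term is at most $C\operatorname{tr}(AK)$, where $A=\mathbb E\sum_{U\in\mathcal P^T}A_U^T$. The blocks are disjoint, so $A\preceq I$. Lemma B.2 gives $\operatorname{tr}A\le CB^2$. By (3), the term is at most $C\|K\|_{(B^2)}$.

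*The first term.* The sum inside the absolute value is $v^\top\xi(Z)$, where $\xi$ is the score of $Z$ at $\bar\theta$. The term is therefore at most $\{\operatorname{tr}(\mathbb E_\omega[J_\omega]K)\}^{1/2}$, where $J_\omega$ is the Fisher matrix of $Z$.

To bound the entropy of $Z$, give each of its values a weight. Use a factor $e^{-B}$ for $t$, a factor $1/2$ for each split-or-stop decision, and a factor $e^{-B}$ for each terminal value. These weights sum to at most one. There are at most $2|\mathcal P^t|$ decisions, so Gibbs' inequality and Lemma B.2 give

$$
H(Z\mid\omega)\le B+(B+2)\,\mathbb E|\mathcal P^T|\le CB^2 .
$$

Lemma A.1 and (3) now bound the first term by $C\|K\|_{(B^2)}^{1/2}$. Since total variation is at most one, the two bounds prove the theorem. ∎

*Proof of Theorem 3.1(a).* Draw $f$ from an $\varepsilon$-spread prior $\pi$, and choose the errors as in Lemma 4.1. Conditional on the features and seed, put $\theta_i=\beta f(X_i)$. This vector has covariance $\beta^2K_\pi$.

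If the labels were drawn from $Q_{\bar\theta}$, the output would be independent of $f$ and would succeed with probability at most $3/4$. Theorem 4.2, formula (3) and Jensen's inequality therefore give

$$
0.9\le\tfrac34+C\,\sigma_{N,(Sp)^2}(\pi)^{1/2}.\qquad∎
$$

### B.4 Proof of Proposition 4.3

Condition on the features and seed, and take $T$ and $B=CSp$ from Lemma 4.1. Put $\theta^b_i=\beta f_b(X_i)$ and $I_b=\{i:f_b(X_i)\ne f_0(X_i)\}$. Call $b$ *light* if $|I_b|\le h:=\lfloor20N/m\rfloor$. At most $m/20$ alternatives are not light. We claim that

$$
\frac1m\sum_{b=1}^m\operatorname{TV}(Q^T_{\theta^b},Q^T_{\theta^0})\le\frac1{10}. \tag{7}
$$

If $h=0$, every light $I_b$ is empty and (7) holds. Otherwise, the hypothesis with $C>20$ forces $m\ge C\sqrt{NSp}$. Partition $[N]$ into $h$ blocks, each meeting every light $I_b$ at most once. Let $Z$ consist of $T$ and the values of $\Phi^T$ on these blocks. Its level sets are product sets, and $H(Z)\le2hB$. Let $\xi$ and $J$ be its score and Fisher matrix at $\theta^0$.

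For light $b$, at most one mean changes in each block. Probabilities are affine in each mean, so the likelihood ratio of $Z$ is exactly

$$
\prod_{i\in I_b}\big(1+(\theta_i^b-\theta_i^0)\xi_i\big).
$$

If $i$ and $i'$ lie in different blocks, the product structure gives

$$
\mathbb E\,\xi_i\xi_{i'}=\sum_z\partial_i\partial_{i'}Q_{\theta^0}(Z=z)=0.
$$

Lemma A.2 and $\operatorname{TV}\le1$ thus bound the $b$th distance by $C(\sum_{i\in I_b}J_{ii})^{1/2}$. By Lemma A.1, the left side of (7) is at most

$$
\frac1{20}+C\sqrt{\frac{hB}m}\le\frac1{20}+\frac{C\sqrt{NB}}m .
$$

This proves (7) when the constant in the hypothesis is large.

The alternatives are $2/m$ apart, so any output is within $\varepsilon<1/m$ of at most one of them. The average success probability is therefore at most $1/m+1/10<0.9$. ∎

## C Construction of the Network

### C.1 Proof of Proposition 5.1

Let $\bar f$ be the prior mean, and put $u(x)=(\sqrt{\pi(f)}\,(f(x)-\bar f(x)))_{f\in\mathcal F}$. Then $\|u(x)\|^2=V_\pi(x)$. The matrices $\sum_iu(X_i)u(X_i)^\top$ and $\mathbb Euu^\top$ have the same nonzero eigenvalues as $K_\pi$ and $\Sigma_\pi$, respectively. Jensen's inequality gives the lower bound.

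For the upper bound, the terms with $V_\pi(X_i)>\tau$ contribute at most their trace. For the remaining terms, let $\Pi$ project onto the top $k$ eigenvectors of $\mathbb Euu^\top$, and use

$$
uu^\top\preceq2\,\Pi uu^\top\Pi+2\,\Pi^\perp uu^\top\Pi^\perp .
$$

The first parts have total expected trace at most $2N\|\Sigma_\pi\|_{(k)}$.

For the second parts we use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $n\times n$ matrices $M_i$ of norm at most $\tau$, it gives

$$
\mathbb E\Big\|\sum_iM_i\Big\|\le2\Big\|\sum_i\mathbb EM_i\Big\|+\tau\log n.
$$

The second parts therefore contribute at most $2k(2N\lambda_{k+1}(\Sigma_\pi)+\tau\ell)$. Finally, $k\lambda_{k+1}(\Sigma_\pi)\le\|\Sigma_\pi\|_{(k)}$. ∎

### C.2 Directions that separate many pairs

Large eigenvalues might be caused by a few unlikely tasks. The next lemma handles this possibility. Write $\pi_G$ for $\pi$ conditioned on $G$, and put $\|h\|_A^2=\langle h,Ah\rangle_{L^2(P)}$.

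**Lemma C.1.** *Suppose that $\|\Sigma_{\pi_G}\|_{(k)}\ge a>0$ whenever $\pi(G)\ge8/9$. Then some $A\in\mathcal A_k$ satisfies $\|f-f'\|_A^2\ge a/5$ with probability at least $1/36$ for independent $f,f'\sim\pi$.*

*Proof.* Suppose not. Consider the symmetric functions $w:\mathcal F^2\to[0,1]$ with $\mathbb Ew(f,f')\ge35/36$. For each $A\in\mathcal A_k$, the indicator of $\{\|f-f'\|_A^2<a/5\}$ is such a function and satisfies $\mathbb E[w\|f-f'\|_A^2]\le a/5$. This expression is bilinear in $(w,A)$, and both range over compact convex sets. The minimax theorem and (3) give a single $w$ such that

$$
\|W\|_{(k)}\le a/5,\qquad\text{where }W=\mathbb E\big[w(f,f')(f-f')^{\otimes2}\big].
$$

Let $G=\{f:\mathbb E_{g\sim\pi}w(f,g)\ge3/4\}$. Markov's inequality gives $\pi(G)\ge8/9$. For $f,f'\in G$ we have $\mathbb E_g[w(f,g)w(f',g)]\ge1/2$, and hence

$$
\tfrac12(f-f')^{\otimes2}\preceq2\,\mathbb E_g\big[w(f,g)(f-g)^{\otimes2}\big]+2\,\mathbb E_g\big[w(f',g)(f'-g)^{\otimes2}\big].
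$$

Averaging over $f,f'\sim\pi_G$ gives $\Sigma_{\pi_G}\preceq\frac92W$. Thus $\|\Sigma_{\pi_G}\|_{(k)}\le0.9a$, a contradiction. ∎

### C.3 Completion of the proof

*Proof of Theorem 3.1(b).* We may assume $k\le N$. Put $\tau=c_0/(12k\ell)$. Fix any prior on $\mathcal F$, and first allow an infinite sequence of examples, consumed in order.

The procedure maintains the posterior $\pi$ given everything it has observed. If some $\varepsilon$-ball has posterior mass greater than $2/3$, it stops and returns the center. Otherwise it takes one of the following steps.

**Retrieval step.** Put $U=\{x:V_\pi(x)>\tau\}$, and suppose that $N\,\mathbb E[V_\pi\mathbf 1_U]\ge c_0/6$. Observe $(i,X_i,Y_i)$ for the next example with $X_i\in U$. This consumes $1/P(U)$ examples on average. By Pinsker's inequality, the information gained about $f$ is at least

$$
\frac{\beta^2}2\,\mathbb E[V_\pi(X)\mid X\in U]\ge c\max\Big\{\frac1{k\ell},\frac1{NP(U)}\Big\}.
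$$

This step uses one head, as shown below.

**Averaging step.** Suppose instead that $N\,\mathbb E[V_\pi\mathbf 1_U]<c_0/6$. If $\pi(G)\ge8/9$, then $\pi_G$ is $\varepsilon$-spread and $V_{\pi_G}\le2V_\pi$. Proposition 5.1 at threshold $2\tau$ gives

$$
c_0\le6N\|\Sigma_{\pi_G}\|_{(k)}+c_0/3+c_0/3 .
$$

Lemma C.1 therefore provides $A\in\mathcal A_k$ with $\|f-f'\|_A^2\ge c/N$ on a set of pairs of probability at least $1/36$. Call these pairs *separated*.

Put $m=\lceil C(k+\ell)\rceil$ and $L=m^{-1/2}\Gamma A^{1/2}$, where $\Gamma:L^2(P)\to\mathbb R^m$ is a standard Gaussian matrix. By Halko et al. (2011, Proposition 10.1),

$$
\mathbb E\|\Gamma A^{1/2}\|\le\sqrt{m\|A\|}+\sqrt{\operatorname{tr}A}.
$$

So $\|L\|\le4$ with probability at least $1/2$. A chi-squared tail bound and a union bound show that, with probability greater than $1/2$,

$$
\|L(f-f')\|^2\ge\tfrac12\|f-f'\|_A^2\qquad\text{for all }f,f'\in\mathcal F.
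$$

Fix an $L$ with both properties, and write $Lh=\mathbb E[\phi(X)h(X)]$ with $\phi:\mathcal X\to\mathbb R^m$.

Take the next $n=\lceil CN\rceil$ examples. The average of $Y_i\phi(X_i)$ has mean $\beta Lf$ and variance at most $16/n$ in every unit direction. For a separated pair, the two means are at distance $\Delta\ge c/\sqrt N$. If $n/N$ is a large enough constant, Chebyshev's inequality bounds the probability of a deviation of $\Delta/4$ along their difference by $1/8$.

To make this statistic discrete, put $R=\lceil\sqrt{128mn}\rceil$. Clip each coordinate of $\phi$ to $[-R,R]$ and round it to a multiple of $1/R$. Since $\mathbb E\|\phi(X)\|^2\le16m$, clipping affects the batch with probability at most $1/8$. Rounding moves the average by at most $\sqrt m/R<\Delta/4$.

The procedure observes this discretized average. For a separated pair, the midpoint test errs with probability at most $1/4$ under either task, so the two laws are at total variation distance at least $1/2$. By the triangle inequality and Pinsker's inequality, the step gains information at least $c$. It uses $m\le Ck\ell$ heads and $n\le CN$ examples.

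**Total cost.** In either step, conditional on the past, the number of heads is at most $Ck\ell$ times the information gained. The expected number of examples is at most $CN$ times the information gained. By the chain rule, the total expected information is at most $\log|\mathcal F|\le\ell$. The procedure therefore uses at most $Ck\ell^2$ heads and $CN\ell$ examples in expectation.

Abort if either count exceeds $100$ times its bound. The prior-averaged success probability remains at least $2/3-0.02>0.6$.

Since the prior was arbitrary, the minimax theorem gives a mixture of such procedures that succeeds with probability at least $0.6$ for each $f$. The seed selects from this mixture. Run a large constant number of independent copies on disjoint examples, and return an output that is within $2\varepsilon$ of more than half of the outputs. With probability at least $0.95$, such an output exists and is within $3\varepsilon$ of $f$.

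**Implementation by heads.** Let $N'\le CN\ell$ be the total context size. An averaging head has zero scores, and zero values outside the current batch. Its exact output lies on a grid of spacing $1/(RN')$.

A retrieval head gives each eligible token the score $-\Lambda i$. Its value is an integer in $[1,2N'|\mathcal X|]$ that encodes $(i,X_i,Y_i)$. All other tokens receive score $-\Lambda(N'+1)$ and value zero. For $\Lambda=C\log(2N'|\mathcal X|)$, the output is within $1/4$ of the code of the first eligible token, or equals zero if there is none.

All scores, values and inverse grid spacings are polynomially bounded in $N\ell|\mathcal X|$. At the stated precision, rounding thus recovers every observation exactly, whatever the errors $e_j$. ∎

## D Proof of the Rates

Constants in this appendix have the dependence allowed in Theorem 3.2, and $N$ is large.

### D.1 Reduction to finite classes

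A class of VC dimension at most $d$ has a $\delta$-cover of size at most $C_d\delta^{-d}$ under any design, for $0<\delta\le1$ (Haussler, 1995). Put $n=\lfloor cN/\log N\rfloor$, and let $\mathcal F'\subseteq\mathcal F$ be any $n^{-2}$-cover of size $n^{O(1)}$.

Identify two points if every member of $\mathcal F'$ takes the same value on both. The dual VC dimension is less than $2^{d+1}$ (Assouad, 1983), so Sauer's lemma leaves $n^{O(1)}$ points. The contexts generated by $f$ and by its nearest member of $\mathcal F'$ differ in total variation by at most $Nn^{-2}\le0.05$. Theorem 3.1(b) therefore gives

$$
\sigma_{n,k}(\mathcal F',\varepsilon)\ge c_0\ \text{ and }\ S\ge Ck\log^2N
\quad\Longrightarrow\quad
\mathcal E_{N,S}(\mathcal F,P)\le3\varepsilon+n^{-2}. \tag{8}
$$

We also use that every $\varepsilon$-spread prior on classifiers satisfies

$$
\operatorname{tr}\Sigma_\pi=2\,\mathbb E\operatorname{dist}(f,f')\ge\varepsilon/2 . \tag{9}
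$$

### D.2 Stumps and the star number

*Proof of Theorem 3.2(i).* Suppose the star number is $\mathfrak s<\infty$. The VC dimension is then at most $\mathfrak s$. Put $\delta=1/(5\mathfrak s+5)$, $k=1/\delta$ and $\varepsilon=k/n$. Let $\pi$ be an $\varepsilon$-spread prior on $\mathcal F'$, with majority vote $g$, and put

$$
U=\{x:\pi(f(x)\ne g(x))>\delta\}.
$$

Choose a minimal $W\subseteq U^c$ such that all members of $\mathcal F'$ that agree with $g$ on $W$ coincide on $U^c$. By minimality, for each $x\in W$ some $f_x$ agrees with $g$ on $W\setminus\{x\}$ and disagrees at $x$. For any $x_0\in W$, these functions form a star on $W\setminus\{x_0\}$ with center $f_{x_0}$. Hence $|W|\le\mathfrak s+1$.

The functions that agree with $g$ on $W$ thus have mass at least $4/5$. They are within distance $P(U)$ of one another, so $P(U)>\varepsilon$ because $\pi$ is spread.

With probability at least $1/2$, at least $k$ of the $n$ features fall in $U$, where $V_\pi\ge2\delta$. By (3), $\|K_\pi\|_{(k)}$ dominates the sum of any $k$ diagonal entries. Therefore $\sigma_{n,k}(\pi)\ge1$, and (8) applies.

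Stumps on $\mathbb R^D$ form $2D$ chains under the pointwise order. Two non-central members $f_b,f_{b'}$ of a star are comparable only if $f_0(x_b)\ne f_0(x_{b'})$. Each chain thus contains at most two of them, and $\mathfrak s\le4D$.

If the star number is infinite, take $P$ uniform on a star of size $m=\lceil C\min\{N,\sqrt{NSp}\}\rceil$ and apply Proposition 4.3. ∎

### D.3 Decision trees

*Proof of Theorem 3.2(ii).* For the lower bound, apply Proposition 4.3 with the same $m$. Take $f_0\equiv-1$, and let $f_b=1$ exactly on $\{(b-1)/m<x_1\le b/m\}$. Each $f_b$ uses at most two splits.

For the upper bound, let $\mathcal F'$ consist of the trees with thresholds in $2^{-J}\mathbb Z\cap[0,1]$, where $J=\lceil\log_2(rn^2)\rceil$. This is an $n^{-2}$-cover of polynomial size. Each leaf is a disjoint union of at most $(2J)^D$ dyadic boxes. Summing over dyadic boxes $R$ with sides at least $2^{-J}$, we can therefore write

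$$
f=\sum_Rw_R(f)\mathbf 1_R,\qquad \|w(f)\|^2\le(r+1)(2J)^D,\qquad\sum_R\|\mathbf 1_R\|^2_{L^2(P)}=(J+1)^D .
$$

Let $Mw=\sum_Rw_R\mathbf 1_R$, so that $\Sigma_\pi=M\operatorname{Cov}(w)M^*$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. Hence

$$
\operatorname{tr}\Sigma_\pi^{1/2}\le\|M\|_{\rm HS}\,\|\operatorname{Cov}(w)^{1/2}\|_{\rm HS}\le\gamma,\qquad\text{where }\gamma=C\log^Dn .
$$

The eigenvalues after the $k$th thus sum to at most $\gamma\sqrt{\lambda_k}$. For an $\varepsilon$-spread prior, (9) now gives

$$
\|\Sigma_\pi\|_{(k)}\ge\min\Big\{\frac\varepsilon4,\ \frac{k\varepsilon^2}{16\gamma^2}\Big\}.
$$

By Proposition 5.1, $\sigma_{n,k}(\mathcal F',\varepsilon)\ge1$ for $\varepsilon=4/n+4\gamma/\sqrt{nk}$. Apply (8) with $k=\lfloor S/(C\log^2N)\rfloor$. ∎

### D.4 General VC classes

*Proof of Theorem 3.2(iii).* For the upper bound, let $E$ be the linear span of an $\varepsilon/16$-cover of size at most $C\varepsilon^{-d}$. Every $f\in\mathcal F$ has squared $L^2(P)$ distance at most $\varepsilon/4$ from $E$. For an $\varepsilon$-spread prior, (9) then shows that the compression of $\Sigma_\pi$ to $E$ has trace at least $\varepsilon/4$. Hence $\|\Sigma_\pi\|\ge c\varepsilon^{d+1}$. Proposition 5.1 and (8) apply with $k=1$ and $\varepsilon=Cn^{-1/(d+1)}$.

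For the lower bound, let $q$ be prime, and let $P$ be uniform on the $d$-dimensional projective space over $\mathbb F_q$. Let $\mathcal F$ consist of the classifiers that equal $1$ exactly on a hyperplane. A shattered set must be linearly independent and must lie in a hyperplane, so the VC dimension is at most $d$. Distinct classifiers are at distance at least $1/q$. The uniform prior $\pi$ is therefore $1/(3q)$-spread.

A random hyperplane contains one given point with probability $a_1$, and two given points with probability $a_2$, where

$$
a_1=\frac{q^d-1}{q^{d+1}-1}\le\frac1q,\qquad a_2=\frac{q^{d-1}-1}{q^{d+1}-1}\le a_1^2.
$$

It follows that

$$
K_\pi=4(a_1-a_2)\big[\mathbf 1\{X_i=X_j\}\big]_{ij}-4(a_1^2-a_2)\mathbf 1\mathbf 1^\top\preceq\frac4q\big[\mathbf 1\{X_i=X_j\}\big]_{ij}.
$$

The norm of the indicator matrix is the largest multiplicity of a point in the context. By a Chernoff bound, its expectation is at most $C(Nq^{-d}+\log q)$. Thus

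$$
\sigma_{N,k}(\pi)\le Ck\Big(\frac N{q^{d+1}}+\frac{\log q}q\Big).
$$

Take $k=(Sp)^2$, which is polylogarithmic in $N$. By Bertrand's postulate, we may choose $q$ between $C'(Nk)^{1/(d+1)}$ and twice that number. For a large constant $C'$, the right side is less than $c_0$. Theorem 3.1(a) then gives

$$
\mathcal E_{N,S}(\mathcal F,P)\ge\frac1{3q}=\widetilde\Omega\big(N^{-1/(d+1)}\big).\qquad∎
$$
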